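\documentclass[a4paper,11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\LL}{\operatorname{L}}
\newcommand{\Ex}[1]{\operatorname{E}\left[#1\right]}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\dbar}{\overline{\partial}}
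\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title[Local limit theorems on holomorphic chaos]{Fourier positivity and local
  Fourth Moment Theorems on holomorphic chaos of unbounded order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We prove that every element of a holomorphic Wiener chaos has a strictly
  positive characteristic function, whose negative logarithm is
  plurisubharmonic. We bound this function from below by the Laplace transform
  of the carr\'e du champ, and from above by the square root of that transform,
  up to absolute constants in the argument. Consequently, if scalar elements of
  holomorphic chaoses of arbitrary orders converge in law to a limit with a
  smooth density, then the densities converge uniformly with all their
  derivatives. For vectors whose components have a common order, we obtain a
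  Fourth Moment Theorem for densities. Its constants do not depend on the order
  and its rate is optimal up to a logarithmic factor. A local limit theorem for
  the subcritical holomorphic multiplicative chaos follows as well. The proofs
  rest on the Hodge--Riemann relations for projective hypersurfaces.
\end{abstract}
\maketitle

\section{Introduction}

Let $(F_n)$ be a normalized sequence of multiple Wiener--It\^o integrals of a
fixed order. By the Fourth Moment Theorem of Nualart and Peccati~\cite{NP05},
it is asymptotically Gaussian precisely when its fourth cumulants tend to zero.
Nourdin and Peccati~\cite{NP09} quantified this statement by Stein's method,
and Ledoux~\cite{Led12} and Azmoodeh, Campese and Poly~\cite{ACP14} carried it
over to Markov diffusion generators. Complex versions are due to Chen and
Liu~\cite{CL14} and to Campese~\cite{Cam15}; see~\cite{CCL26b} for recent work
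on optimal rates. In~\cite{Cam15} the approximation takes place in the
Wasserstein distance, and it is observed that the method does not reach the
total variation distance. The same paper draws attention to the holomorphic
pieces $\mathcal{H}_{p,0}$ of the complex Wiener chaoses, and suggests that
tools based on holomorphy could yield results without a real counterpart.

For a fixed order, much more than convergence in law is now known. Hu, Lu and
Nualart~\cite{HLN14} proved convergence of the densities and their derivatives
under negative moment assumptions on the Malliavin derivative. Herry, Malicet
and Poly~\cite{HMP24} discovered that these assumptions hold automatically along
every asymptotically Gaussian sequence, a phenomenon they call
superconvergence, and Chen, Chen and Liu~\cite{CCL26a} determined its exact
rate. These theorems concern Gaussian limits and bounded orders. What happens
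when the orders tend to infinity is raised as an open problem
in~\cite[Remark~7]{HMP24}.

Here we solve this problem for holomorphic chaos, where the limit need not even
be Gaussian. The reason is a rigid property of the laws involved. For $F \in
\mathcal{H}_{p,0}$, put $\Phi(F)=\operatorname{E}[\me^{F-\ov F}]$, so that
$\zeta \mapsto \Phi(\zeta F)$ is the characteristic function of $F$, and let
$\tau_F=\Gamma(F,-\LL^{-1}F)$ be the quantity which governs the bounds
of~\cite{Cam15}. Our main result, Theorem~\ref{thm:main}, states that $\Phi$ is
strictly positive, that $-\log\Phi$ is plurisubharmonic on $\mathcal{H}_{p,0}$,
and that
\begin{equation*}
  \Ex{\exp(-\me\,\tau_F)} \;\leq\; \Phi(F) \;\leq\;
  \Ex{\exp(-\tfrac{4}{\me}\,\tau_F)}^{1/2}.
\end{equation*}
This holds for every $p$, at every distance from the Gaussian law, and also for
weighted homogeneous functionals. In particular, $\log\Phi(tF)$ is concave in
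$\log t$, so that any polynomial decay seen between two frequencies persists at
all higher ones.

We draw three conclusions. First, Malliavin's sufficient condition for the
smoothness of a law is also necessary on holomorphic chaos
(Corollary~\ref{cor:malliavin}). Second, if scalar elements of holomorphic
chaoses of arbitrary orders converge in law, and the limit has a density of
class $\cC^m$ near the origin for some even $m$, then the densities converge in
$\cC^m$ (Theorem~\ref{thm:super}, which also has a vector version). No moment
condition is involved. Third, let $F$ be a $d$-dimensional vector with identity
covariance and components in the same holomorphic chaos, and put
$\kappa=\operatorname{E}[\abs{F}^4]-d(d+1)$. If $\kappa \leq \me^{-10(m+d)}$,
the $\cC^m$-distance between its density and the Gaussian one is at most a
constant times $\kappa\log(1/\kappa)^{d+1+m/2}$, uniformly in the order
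(Theorem~\ref{thm:fmt}). Growing orders and a non-Gaussian limit occur together
for the coefficients of the holomorphic multiplicative
chaos~\cite{NPS23,NPSV25}, for which we obtain a local limit theorem in the
subcritical phase. General real chaoses, and vectors with components of
different orders, are not covered by our results.

Several ideas come from other fields. The link between $\int \me^{W-\ov W}\dd
z$ and the polarization of a Hodge structure goes back to Barlet~\cite{Bar85}
in singularity theory and to Cecotti and Vafa~\cite{CV91} in physics. Our main
step is to transfer the resulting signs to Gaussian expectations, by writing
the Gaussian density as an average of random oscillating factors. For the
monomial $Z^p$ in a single variable, positivity questions for such
Gaussian integrals have been studied by Felder and Hoppe~\cite{FH25} and by
Etingof~\cite{Eti24}. If $F$ is linear in a block of its variables, positivity
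of $\Phi(F)$ is obvious, and plurisubharmonicity within such a family follows
from Berndtsson's complex Pr\'ekopa theorem~\cite{Ber98}. Our upper bound
starts from Weyl's differencing argument, and can be viewed as a dimension-free
analytic relative of the inequality of Cluckers and Musta\c{t}\u{a}~\cite{CM19}
between minimal exponents and log canonical thresholds.

Section~\ref{s:prelim} contains the definitions and the results we quote.
Section~\ref{s:osc} treats oscillatory integrals with a homogeneous holomorphic
phase, and Section~\ref{s:main} contains the main theorems with their proofs.

\section{Preliminaries}
\label{s:prelim}

\subsection{Characteristic functions and plurisubharmonicity}

On $\C^n$ we write $\partial_j$ and $\dbar_j$ for the Wirtinger derivatives,
$\nabla=(\partial_1,\dots,\partial_n)$, $\zeta\cdot z=\sum_j\zeta_jz_j$, and
$\mathrm{d}z$ for Lebesgue measure. A standard complex Gaussian vector has
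density $\pi^{-n}\me^{-\abs{z}^2}$. For a complex random variable $Y$, we set
\begin{equation*}
  \Phi(Y)=\Ex{\me^{Y-\ov Y}}=\Ex{\me^{2\mi\,\mathfrak{Im}(Y)}}.
\end{equation*}
For a random vector $Y$ in $\C^d$, the function $\phi_Y(\zeta)=\Phi(\zeta\cdot
Y)$ is the usual characteristic function up to a real linear change of
variables. It equals $\me^{-\abs{\zeta}^2}$ in the standard Gaussian case. The
density of $Y$, if there is one, is denoted by $\rho_Y$, and
$\norm{\cdot}_{\cC^m}$ is the largest supremum norm of a partial derivative of
order at most $m$. If $\phi_Y$ and $\phi_{Y'}$ are integrable against
$(1+\abs{\zeta})^m$, Fourier inversion gives densities of class $\cC^m$ with
\begin{equation}
  \label{eq:inversion}
  \norm{\rho_Y-\rho_{Y'}}_{\cC^m}
  \leq C_{m,d}\int_{\C^d}(1+\abs{\zeta})^m\,
  \abs{\phi_Y(\zeta)-\phi_{Y'}(\zeta)}\dd\zeta .
\end{equation}
For nonnegative characteristic functions there is a classical converse.

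\begin{lemma}
  \label{lem:converse}
  Let $m\geq0$ be even and let $Y$ be a complex random variable with
  $\phi_Y\geq0$. If the law of $Y$ has a density of class $\cC^m$ in a
  neighbourhood of $0$, then $\int_\C\abs{\zeta}^m\phi_Y(\zeta)\dd\zeta<\infty$.
\end{lemma}

\begin{proof}
  Let $Z$ be standard Gaussian and independent of $Y$. The integral
  $\int\abs{\zeta}^m\me^{-\varepsilon\abs{\zeta}^2}\phi_Y(\zeta)\dd\zeta$ is a
  fixed multiple of $\Delta^{m/2}\rho_{Y+\sqrt\varepsilon Z}(0)$. The latter
  stays bounded as $\varepsilon\to0$, because the law of $Y$ is the sum of a
  compactly supported $\cC^m$ function and a finite measure vanishing near $0$.
  Monotone convergence finishes the proof.
\end{proof}

A continuous real function on a complex normed space is
\emph{plurisubharmonic} if it is subharmonic on every complex affine line. This
property is preserved by locally uniform limits and, in finite dimensions, by
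composition with holomorphic maps. For the rate in the Fourth Moment Theorem we
use the following inequality of Barthe and Cordero-Erausquin.

\begin{theorem}[{\cite[Theorem~1]{BC22}}]
  \label{thm:bc}
  Let $f,g$ be plurisubharmonic functions of polynomial growth on $\C^n$, with
  $f(\me^{\mi\alpha}z)=f(z)$ for all real $\alpha$. If $Z$ is a standard complex
  Gaussian vector, then $\Cov(f(Z),g(Z))\geq0$.
\end{theorem}

\subsection{Holomorphic chaos}

Let $(Z_j)_{j\geq1}$ be independent standard complex Gaussian variables and let
$(w_j)_{j\geq1}$ be positive integers, called weights. We consider the complex
Markov diffusion generator
\begin{equation*}
  \LL=\sum_{j\geq1}w_j\big(2\partial_j\dbar_j-z_j\partial_j-\ov z_j\dbar_j\big).
\end{equation*}
On holomorphic polynomials, its carr\'e du champ is given by
$\Gamma(F,G)=\sum_jw_j\,\partial_jF\,\ov{\partial_jG}$.

\begin{definition}
  For $p\geq1$, the \emph{holomorphic chaos} $\cW_p$ of order $p$ is the closed
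  linear span in $L^2$ of the monomials $\prod_jZ_j^{m_j}$ with
  $\sum_jw_jm_j=p$. For $F\in\cW_p$ we have $\LL F=-pF$, and we put
  \begin{equation*}
    \tau_F=\Gamma(F,-\LL^{-1}F)=\frac1p\sum_{j\geq1}w_j\abs{\partial_jF}^2 .
  \end{equation*}
\end{definition}

On polynomials, $\sqrt{\tau_F}$ is pointwise a seminorm in $F$ and
$\Ex{\tau_F}=\operatorname{E}[\abs{F}^2]$. Hence $F\mapsto\tau_F$ is well
defined and continuous from $\cW_p$ to $L^1$. Replacing each $Z_j$ by
$\me^{\mi w_j\alpha}Z_j$ multiplies $F$ by $\me^{\mi p\alpha}$. The law of $F$
is therefore rotation invariant, and $\Phi(F)$ is real.

\begin{example}
  \label{ex:chaos}
  If all weights equal one, $\LL$ is the complex Ornstein--Uhlenbeck generator
  and $\cW_p$ is the space $\mathcal{H}_{p,0}$ of complex Wiener--It\^o
  integrals $I_{p,0}(f)$. If $w_j=j$ and $\theta>0$, the coefficients defined by
  \begin{equation}
    \label{eq:hmc}
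    \sum_{n\geq0}c_nz^n
    =\exp\Big(\sqrt\theta\sum_{j\geq1}\frac{Z_j}{\sqrt j}\,z^j\Big)
  \end{equation}
  satisfy $c_n\in\cW_n$ for $n\geq1$. They are the Fourier coefficients of the
  holomorphic multiplicative chaos of~\cite{NPS23}.
\end{example}

A \emph{form} is a homogeneous holomorphic polynomial in finitely many
variables, and $\cP_p(\C^n)$ denotes the space of forms of degree $p$ on $\C^n$.
We identify a form $F$ with its value at a standard Gaussian vector, all weights
being one, so that $\tau_F=\abs{\nabla F}^2/p$. The next lemma will allow us to
work with forms of even degree at least four.

\begin{lemma}
  \label{lem:approx}
  Let $F=(F_1,\dots,F_d)\in\cW_p^d$. There are vectors $F^{(M)}$ of forms of
  degree $4p$ such that $(F^{(M)},\tau_{F^{(M)}_1})$ converges in law to
  $(F,\tau_{F_1})$ as $M\to\infty$, and the mixed moments of $F^{(M)}$ of order
  at most four converge to those of $F$.
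\end{lemma}

\begin{proof}
  By hypercontractivity, convergence in $\cW_p$ implies convergence in $L^4$. By
  a diagonal argument, we may thus assume that $F$ is a polynomial map in
  $z_1,\dots,z_n$. In new variables $y_{j,a,b}$, define
  \begin{equation*}
    \xi_j=\frac1{\sqrt M}\sum_{a=1}^M\prod_{b=1}^{4w_j}y_{j,a,b},
    \qquad F^{(M)}=F(\xi_1,\dots,\xi_n).
  \end{equation*}
  The components of $F^{(M)}$ are forms of degree $4p$. By the central limit
  theorem, $\xi=(\xi_1,\dots,\xi_n)$ converges to a standard Gaussian vector,
  in law and with all moments. Different $\xi_j$ depend on disjoint sets of
  variables, so
  \begin{equation*}
    \tau_{F_1^{(M)}}=\frac1{4p}\sum_{j=1}^n\abs{(\partial_jF_1)(\xi)}^2\,
    \abs{\nabla\xi_j}^2 .
  \end{equation*}
  Finally, $\abs{\nabla\xi_j}^2\to4w_j$ in probability by the law of large
  numbers.
\end{proof}

\subsection{The cohomology of projective hypersurfaces}
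\label{s:hodge}

Fix $p\geq3$ and $N=kp$ with $k\geq1$, and write $\cP_l=\cP_l(\C^N)$. A form
$W\in\cP_p$ is \emph{nonsingular} if $\nabla W$ vanishes only at the origin. The
nonsingular forms are the complement $\mathcal U$ of an algebraic hypersurface
in $\cP_p$, so $\mathcal U$ is open and connected. Each $W\in\mathcal U$ defines
a smooth hypersurface $X_W\subset\mathbb P^{N-1}$. Let $V_W$ be the primitive
part of $H^{N-2}(X_W,\C)$. With the Gauss--Manin connection, these spaces form a
flat vector bundle $V$ over $\mathcal U$. For $j\geq0$, let $E_j\subset V_W$
consist of the classes of Hodge type $(N-1-k-j,\,k+j-1)$, with $E_j=0$ if
$j>N-1-k$.

Let $\Omega$ be the contraction of $\mathrm dz_1\wedge\dots\wedge\mathrm dz_N$
with $\sum_iz_i\partial_i$. On $\mathcal A=\bigoplus_{j\geq0}\cP_{jp}$, define a
linear map $r_W\colon\mathcal A\to V_W$ by
\begin{equation*}
  r_W(A)=(-1)^j\,(k+j-1)!\;\operatorname{Res}\frac{A\,\Omega}{W^{k+j}},
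  \qquad A\in\cP_{jp}.
\end{equation*}
We need the following classical facts.

\begin{enumerate}[(H1)]
\item For $P\in\cP_{jp+1}$ and $1\leq i\leq N$, one has
  $r_W(\partial_iP+P\,\partial_iW)=0$.
\item One has $V_W=\bigoplus_{j\geq0}E_j$, and $r_W$ maps $\cP_{jp}$ onto
  $E_0\oplus\dots\oplus E_j$. For $A\in\cP_{jp}$, the $E_j$-component of
  $r_W(A)$ vanishes exactly when $A$ lies in the ideal generated by
  $\partial_1W,\dots,\partial_NW$. In particular, $r_W(1)$ is nonzero and spans
  $E_0$.
\item For $A\in\mathcal A$, the section $W\mapsto r_W(A)$ of $V$ is holomorphic,
  and its covariant derivative in the direction $H\in\cP_p$ is $r_W(HA)$.
\item For a suitable $\epsilon\in\{\pm1,\pm\mi\}$, the flat Hermitian form
  $h(a,b)=\epsilon\int_{X_W}a\wedge\ov b$ makes the spaces $E_j$ mutually
  orthogonal, and $(-1)^jh$ is positive definite on $E_j$.
\item Every flat endomorphism of $V$ is a constant multiple of the identity.
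\end{enumerate}

Facts (H1)--(H3) are Griffiths' description of the cohomology by residues;
see~\cite{Gri69} or~\cite[Ch.~6]{Voi03}. For $j>N-1-k$, the criterion in (H2) is
Macaulay's theorem that the ideal contains all forms of degree greater than
$N(p-2)$. Fact (H4) expresses the Hodge--Riemann
relations~\cite[Sect.~6.3]{Voi02}. Fact (H5) follows from Schur's lemma and the
absolute irreducibility of the monodromy on the vanishing cohomology, which here
equals $V_W$; see~\cite[Cor.~5.5]{Del74} and~\cite[Sect.~3.2]{Voi03}.

\section{Complex oscillatory integrals}
\label{s:osc}

We begin with integrals against Lebesgue measure. They do not converge
absolutely and are defined as follows.

\begin{lemma}
  \label{lem:reg}
  Let $W\in\mathcal U$ and let $\Theta$ be a polynomial in $z$ and $\ov z$. Let
  $\chi$ be smooth, compactly supported and equal to one near $0$. Then
  \begin{equation*}
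    I_W[\Theta]=\lim_{R\to\infty}\int_{\C^N}\chi(z/R)\,\Theta\,
    \me^{W-\ov W}\dd z
  \end{equation*}
  exists, does not depend on $\chi$ and is smooth in $W$. Moreover,
  \begin{equation}
    \label{eq:ibp}
    I_W[\partial_i\Theta+\Theta\,\partial_iW]
    =I_W[\dbar_i\Theta-\Theta\,\ov{\partial_iW}]=0,
  \end{equation}
  and for $H\in\cP_p$ we have, at $\lambda=0$,
  \begin{equation}
    \label{eq:diff}
    \partial_\lambda I_{W+\lambda H}[\Theta]=I_W[H\Theta],\qquad
    \partial_{\ov\lambda}I_{W+\lambda H}[\Theta]=-I_W[\ov H\Theta].
  \end{equation}
\end{lemma}

\begin{proof}
  The operator $D=\abs{\nabla W}^{-2}\sum_i\ov{\partial_iW}\,\partial_i$ fixes
  $\me^{W-\ov W}$. Its coefficients are smooth away from $0$ and positively
  homogeneous of degree $1-p$. Put $\chi_R=\chi(\cdot/R)$ and let $D^t$ be the
  transpose of $D$. For large $R$ and every $l$, the truncated integral equals
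  \begin{equation*}
    \int\chi\,\Theta\,\me^{W-\ov W}\dd z
    +\int(D^t)^l\big((1-\chi)\chi_R\Theta\big)\,\me^{W-\ov W}\dd z .
  \end{equation*}
  Derivatives of $\chi_R$ of order $a$ are $O(\abs{z}^{-a})$ uniformly in $R$.
  The second integrand is therefore $O((1+\abs{z})^{\deg\Theta-lp})$, uniformly
  in $R$ and locally uniformly in $W$. For large $l$, dominated convergence
  shows that the limit exists locally uniformly in $W$. The same estimate gives
  the limit zero if $\chi_R$ is replaced by $\partial_i\chi_R$, by
  $\dbar_i\chi_R$ or by the difference of two cutoffs. This
  proves~\eqref{eq:ibp} and the independence of $\chi$. The derivatives in $W$
  of a truncated integral are truncated integrals of the same kind, so they also
  converge locally uniformly. Smoothness and~\eqref{eq:diff} follow.
\end{proof}

The relations~\eqref{eq:ibp} and~\eqref{eq:diff} mirror (H1) and (H3). This
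identifies $I_W$ with the intersection form, and so determines its signs.

\begin{proposition}
  \label{prop:signs}
  Let $p\geq3$, let $N$ be a multiple of $p$ and let $W\in\cP_p(\C^N)$ be
  nonsingular. Then $I_W[1]>0$. If $H\in\cP_p(\C^N)$ satisfies $I_W[H]=0$, then
  $I_W[\abs{H}^2]\geq0$.
\end{proposition}

\begin{proof}
  Define a sesquilinear form on $\mathcal A$ by
  \begin{equation*}
    S_W(A,B)=(-1)^jI_W[A\ov B],\qquad A\in\mathcal A,\ B\in\cP_{jp}.
  \end{equation*}
  Let $\mathcal K$ be the span of the polynomials $\partial_iP+P\,\partial_iW$
  from (H1). The first identity in~\eqref{eq:ibp}, with $\Theta=P\ov B$, gives
  $S_W(\mathcal K,\mathcal A)=0$. The second one, with $\Theta=A\ov P$, gives
  $S_W(\mathcal A,\mathcal K)=0$, because the degrees of $\partial_iP$ and
  $P\,\partial_iW$ differ by $p$.

  We claim that $\mathcal K=\ker r_W$. One inclusion is (H1). Suppose that
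  $r_W(A)=0$, and let $A_j\in\cP_{jp}$ be the nonzero homogeneous part of $A$ of
  highest degree. By (H2), we have $j\geq1$ and $A_j=\sum_iP_i\,\partial_iW$
  with $P_i\in\cP_{(j-1)p+1}$. Subtracting
  $\sum_i(\partial_iP_i+P_i\,\partial_iW)$ lowers the degree of $A$, and the
  claim follows by induction.

  As $r_W$ is onto, $S_W$ descends to a sesquilinear form on $V_W$. The sections
  $r_W(A)$ contain local holomorphic frames of $V$, so this form is smooth in
  $W$. By~\eqref{eq:diff}, for all $H\in\cP_p$ and at $\lambda=0$,
  \begin{equation*}
    \partial_\lambda S_{W+\lambda H}(A,B)=S_W(HA,B),\qquad
    \partial_{\ov\lambda}S_{W+\lambda H}(A,B)=S_W(A,HB).
  \end{equation*}
  In view of (H3), the form is flat. Since $h$ is flat and nondegenerate, the
  form equals $h(T\,\cdot\,,\cdot)$ for a flat endomorphism $T$. By (H5), there
  is a constant $c\in\C$, independent of $W$, such that
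  \begin{equation*}
    S_W(A,B)=c\,h\big(r_W(A),r_W(B)\big).
  \end{equation*}

  In particular, $I_W[1]$ is a positive multiple of $c$, by (H2) and (H4). For
  $W=z_1^p+\dots+z_N^p$, a product of radial cutoffs shows that $I_W[1]$ is the
  $N$-th power of
  \begin{equation*}
    2\pi\int_0^\infty J_0(2t^p)\,t\dd t
    =\frac\pi p\,\frac{\Gamma(1/p)}{\Gamma(1-1/p)}>0,
  \end{equation*}
  where $J_0$ is the Bessel function and $\Gamma(\cdot)$ is Euler's function.
  Hence $c>0$, which proves the first assertion. If $I_W[H]=S_W(H,1)=0$, then
  $r_W(H)\in E_0\oplus E_1$ is orthogonal to $E_0$ and thus lies in $E_1$. By
  (H4), we get $I_W[\abs{H}^2]=-S_W(H,H)\geq0$.
\end{proof}

To insert a weight into these integrals, we perturb the phase at random. Let
\begin{equation*}
  K(u)=\sum_{i_1,\dots,i_p=1}^ng_{i_1\dots i_p}\,u_{i_1}\cdots u_{i_p},
  \qquad u\in\C^n,
\end{equation*}
with independent standard complex Gaussian coefficients, and let $K'$ be an
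independent copy of $K$. The law of $K$ has a density on $\cP_p(\C^n)$, and
$K(u)$ has variance $\abs{u}^{2p}$.

\begin{lemma}
  \label{lem:average}
  Let $p\geq4$, let $n\geq2p$ be a multiple of $p$, and let $s,t>0$. For any
  $W\in\cP_p(\C^n\times\C^n)$, the form
  \begin{equation*}
    \widetilde W(u,v)=W(u,v)+\sqrt s\,K(u)+\sqrt t\,K'(v)
  \end{equation*}
  is almost surely nonsingular. For every polynomial $\Theta$ in $u,v,\ov u,\ov
  v$ of degree at most $2p$, the variable $I_{\widetilde W}[\Theta]$ is
  integrable and
  \begin{equation}
    \label{eq:average}
    \Ex{I_{\widetilde W}[\Theta]}
    =\int_{\C^{2n}}\Theta\,\me^{W-\ov W}\,
    \me^{-s\abs{u}^{2p}-t\abs{v}^{2p}}\dd u\dd v .
  \end{equation}
\end{lemma}

\begin{proof}
  The pairs $(K,K')$ for which $\widetilde W$ is singular form an algebraic set.
  It does not contain large multiples of $(\sum_iu_i^p,\sum_iv_i^p)$, so it has
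  probability zero.

  Let $Y_R$ be the truncated integral defining $I_{\widetilde W}[\Theta]$, with
  $0\leq\chi\leq1$. Then $Y_R\to I_{\widetilde W}[\Theta]$ almost surely, and by
  Fubini's theorem $\Ex{Y_R}$ tends to the right-hand side
  of~\eqref{eq:average}. It suffices to show that $Y_R$ is bounded in $L^2$. The
  variance of $K(u)-K(u')$ is $\delta(u,u')=\abs{u^{\otimes p}-u'^{\otimes
      p}}^2$. Since $\abs{\Theta}\leq C(1+\abs{u})^{2p}(1+\abs{v})^{2p}$,
  Fubini's theorem gives $\operatorname{E}[\abs{Y_R}^2]\leq C^2Q(s)Q(t)$, where
  \begin{equation*}
    Q(s)=\int_{\C^{2n}}(1+\abs{u})^{2p}(1+\abs{u'})^{2p}\,
    \me^{-s\delta(u,u')}\dd u\dd u' .
  \end{equation*}

  We check that $Q(s)$ is finite. Below, $\omega$ runs over the $p$-th roots of
  unity and $c$ denotes positive constants depending on $n$ and $p$. We have
  \begin{equation*}
    \delta(u,u')^{1/2}
    \geq\sup_{\abs{\xi}=1}\abs{(\xi\cdot u)^p-(\xi\cdot u')^p}
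    =\sup_{\abs{\xi}=1}\prod_\omega\abs{\xi\cdot(u-\omega u')}
    \geq c\prod_\omega\abs{u-\omega u'} .
  \end{equation*}
  The last step holds by compactness, since a product of nonzero linear forms is
  nonzero. As $\abs{\omega-\omega'}\abs{u}\leq\abs{u-\omega
    u'}+\abs{u-\omega'u'}$, all factors except the smallest are at least
  $c\abs{u}$. Thus
  \begin{equation*}
    \delta(u,u')\geq c\,\abs{u}^{2p-2}\min_\omega\abs{u-\omega u'}^2,
  \end{equation*}
  and $\int\me^{-s\delta(u,u')}\dd u'=O(\abs{u}^{-2n(p-1)})$. By symmetry, only
  the region $\abs{u}\geq\max(1,\abs{u'})$ needs attention. Its contribution to
  $Q(s)$ is at most a constant times
  $\int_1^\infty x^{4p-2n(p-1)+2n-1}\dd x$, which is finite because
  $n(p-2)>2p$.
\end{proof}

We can now pass to the Gaussian measure. The condition $I_W[H]=0$ of
Proposition~\ref{prop:signs} has to survive the random perturbation. We arrange
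this by doubling the variables and using a symmetry.

\begin{proposition}
  \label{prop:psh}
  Let $p\geq4$ be even and $n\geq1$. Then $\Phi>0$ on $\cP_p(\C^n)$, and
  $-\log\Phi$ is plurisubharmonic on this space.
\end{proposition}

\begin{proof}
  After adding unused variables, we may assume that $n\geq2p$ is a multiple of
  $p$. Let $W,H\in\cP_p(\C^n\times\C^n)$ be, respectively, even and odd in the
  second variable $v$. Since $p$ is even, the form $\widetilde W$ of
  Lemma~\ref{lem:average} is even in $v$, and so $I_{\widetilde W}[H]=0$. By
  Proposition~\ref{prop:signs}, the integral in~\eqref{eq:average} is positive
  for $\Theta=1$ and nonnegative for $\Theta=\abs{H}^2$. The one-sided stable
  law $\nu$ of index $1/p$ is a probability measure on $(0,\infty)$ with
  \begin{equation*}
    \int_0^\infty\me^{-s\abs{u}^{2p}}\nu(\mathrm ds)=\me^{-\abs{u}^2}.
  \end{equation*}
  Integrating in $s$ and $t$ with respect to $\nu$, and using Fubini's theorem,
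  we obtain under the standard Gaussian measure
  \begin{equation}
    \label{eq:gaussian-signs}
    \Ex{\me^{W-\ov W}}>0,\qquad \Ex{\abs{H}^2\,\me^{W-\ov W}}\geq0 .
  \end{equation}

  Let $F,G\in\cP_p(\C^n)$. The choice $W(u,v)=F(u)$ gives $\Phi(F)>0$. Next, put
  $z=(u+v)/\sqrt2$ and $z'=(u-v)/\sqrt2$, which are independent standard
  Gaussian vectors, and take
  \begin{equation*}
    W=F(z)+F(z'),\qquad H=G(z)-G(z').
  \end{equation*}
  With $f=\me^{F-\ov F}$, the second inequality in~\eqref{eq:gaussian-signs}
  becomes
  \begin{equation}
    \label{eq:levi}
    \Ex{\abs{G}^2f}\Ex{f}-\Ex{Gf}\Ex{\ov Gf}\geq0 .
  \end{equation}
  Let $\varphi(\lambda)=\Phi(F+\lambda G)$. At $\lambda=0$ we have
  \begin{equation*}
    \partial_\lambda\varphi=\Ex{Gf},\qquad
    \partial_{\ov\lambda}\varphi=-\Ex{\ov Gf},\qquad
    \partial_\lambda\partial_{\ov\lambda}\varphi=-\Ex{\abs{G}^2f}.
  \end{equation*}
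  The left-hand side of~\eqref{eq:levi} is therefore the value of
  $-\varphi^2\,\partial_\lambda\partial_{\ov\lambda}\log\varphi$ at $0$. As $F$
  and $G$ are arbitrary, $-\log\Phi$ is plurisubharmonic.
\end{proof}

It follows that discarding the higher order terms of a phase in any group of
variables can only increase $\Phi$.

\begin{corollary}
  \label{cor:degenerate}
  Let $p\geq4$ be even.
  \begin{enumerate}[(i)]
  \item Let $W(u,v)=\sum_{j\geq l}W_j(u,v)$ be a form of degree $p$ on
    $\C^{n'}\times\C^{n''}$, where $W_j$ is homogeneous of degree $j$ in $v$.
    Then $\Phi(W)\leq\Phi(W_l)$.
  \item If $W\in\cP_p(\C^n)$ and $\iota\colon\C^{n'}\to\C^n$ is a complex linear
    isometry, then $\Phi(W)\leq\Phi(W\circ\iota)$.
  \end{enumerate}
\end{corollary}

\begin{proof}
  For $\lambda\in\C$, let $W^\lambda=\sum_{j\geq l}\lambda^{j-l}W_j$. By
  Proposition~\ref{prop:psh}, the function $\lambda\mapsto-\log\Phi(W^\lambda)$
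  is subharmonic. If $\abs{\lambda}=1$, then
  $W^\lambda(u,v)=\lambda^{-l}W(u,\lambda v)$ has the same law as $W$. The
  maximum principle gives $-\log\Phi(W_l)\leq-\log\Phi(W)$, which is (i). After
  a unitary change of variables, (ii) is the case $l=0$.
\end{proof}

\section{Local Fourth Moment Theorems on holomorphic chaos}
\label{s:main}

In this section the weights are arbitrary, and no constant depends on them.

\begin{theorem}
  \label{thm:main}
  Let $p\geq1$.
  \begin{enumerate}[(i)]
  \item The function $\Phi$ is strictly positive on $\cW_p$, and $-\log\Phi$ is
    plurisubharmonic on $\cW_p$. For each $F\in\cW_p$, the function
    $\log\Phi(tF)$ is concave in $\log t$, $t>0$.
  \item For each $F\in\cW_p$,
    \begin{equation}
      \label{eq:sandwich}
      \Ex{\exp(-\me\,\tau_F)}\leq\Phi(F)\leq
      \Ex{\exp(-\tfrac4\me\,\tau_F)}^{1/2}.
    \end{equation}
  \end{enumerate}
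\end{theorem}

\begin{remark}
  The outer exponents $1$ and $1/2$ in~\eqref{eq:sandwich} cannot be improved,
  whatever constant $c>0$ is put in front of $\tau_F$. For $F=tZ_1^2$ with
  $w_1=1$, we have $\Phi(F)=(1+4t^2)^{-1/2}$ and
  $\Ex{\me^{-c\tau_F}}=(1+2ct^2)^{-1}$. For $F=tZ_1^p$, these two quantities are
  of order $t^{-2/p}$ and $t^{-2/(p-1)}$ as $t\to\infty$, and $p$ can be taken
  arbitrarily large.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  We first prove (ii) for a form $F$ of even degree $p\geq4$ on $\C^n$. Put
  \begin{equation*}
    a=\sqrt{1-1/p},\qquad b=\sqrt{1/p},\qquad B(u,v)=\nabla F(u)\cdot v,
  \end{equation*}
  and note that $a^{2(p-1)}\geq1/\me$. The form $B$ has degree $p$ and is
  Gaussian given $u$, so that for $\lambda>0$
  \begin{equation}
    \label{eq:linear}
    \Phi(\lambda B)=\Ex{\exp(-\lambda^2p\,\tau_F)} .
  \end{equation}

  For the lower bound, consider the isometry $\iota(z)=(az,bz)$. By Euler's
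  identity, $B\circ\iota=pa^{p-1}b\,F$. Let $\lambda=(pa^{p-1}b)^{-1}$, so that
  $\lambda^2p=a^{-2(p-1)}\leq\me$. Corollary~\ref{cor:degenerate}(ii)
  and~\eqref{eq:linear} give
  \begin{equation*}
    \Phi(F)\geq\Phi(\lambda B)\geq\Ex{\exp(-\me\,\tau_F)} .
  \end{equation*}

  For the upper bound, let $W(u,v)=F(au+bv)-F(au-bv)$. Let $U,U',U''$ be
  independent standard Gaussian vectors and put $\gamma=1-2/p\geq0$. Comparing
  covariances, we see that $(aU+bU',\,aU-bU')$ has the same law as
  \begin{equation*}
    (Z,Z')=\big(\sqrt\gamma\,U+\sqrt{1-\gamma}\,U',\;
    \sqrt\gamma\,U+\sqrt{1-\gamma}\,U''\big).
  \end{equation*}
  Given $U$, the vectors $Z$ and $Z'$ are independent and identically
  distributed. With $f=\me^{F-\ov F}$, it follows that
  \begin{equation*}
    \Phi(W)=\Ex{f(Z)\ov{f(Z')}}
    =\Ex{\big\lvert\Ex{f(Z)\mid U}\big\rvert^2}\geq\Phi(F)^2 .
  \end{equation*}
  On the other hand, $W$ vanishes at $v=0$ and its part of degree one in $v$ is
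  $2a^{p-1}b\,B$. Corollary~\ref{cor:degenerate}(i) and~\eqref{eq:linear} yield
  \begin{equation*}
    \Phi(W)\leq\Ex{\exp(-4a^{2(p-1)}\tau_F)}
    \leq\Ex{\exp(-\tfrac4\me\,\tau_F)} .
  \end{equation*}

  By Lemma~\ref{lem:approx}, the inequalities~\eqref{eq:sandwich} extend to
  every $F\in\cW_p$ and every $p\geq1$. In particular, the continuous function
  $\Phi$ is strictly positive on $\cW_p$. Now apply Lemma~\ref{lem:approx} to a
  pair $(F,G)\in\cW_p^2$. The functions $\lambda\mapsto\Phi(F^{(M)}+\lambda
  G^{(M)})$ converge locally uniformly to the positive function
  $\lambda\mapsto\Phi(F+\lambda G)$. By Proposition~\ref{prop:psh},
  $-\log\Phi(F+\lambda G)$ is subharmonic in $\lambda$. Finally,
  $-\log\Phi(\lambda F)$ is subharmonic and radial, hence convex in
  $\log\abs{\lambda}$.
\end{proof}

The existence of all negative moments of the carr\'e du champ is Malliavin's
classical criterion for a smooth density. On holomorphic chaos, it is also
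necessary.

\begin{corollary}
  \label{cor:malliavin}
  Let $F\in\cW_p$. For every integer $l\geq0$,
  \begin{equation}
    \label{eq:negative}
    l!\,\Ex{\tau_F^{-l-1}}\leq
    \frac{\me^{l+1}}{\pi}\int_\C\abs{\zeta}^{2l}\phi_F(\zeta)\dd\zeta .
  \end{equation}
  Moreover, the following assertions are equivalent.
  \begin{enumerate}[(i)]
  \item The law of $F$ has a smooth density in a neighbourhood of $0$.
  \item All negative moments of $\tau_F$ are finite.
  \item The law of $F$ has a smooth density on $\C$ with bounded derivatives.
  \end{enumerate}
\end{corollary}

\begin{proof}
  To get~\eqref{eq:negative}, apply the lower bound in~\eqref{eq:sandwich} to
  $\zeta F$ and integrate against $\abs{\zeta}^{2l}$. Together with
  Lemma~\ref{lem:converse}, this shows that (i) implies (ii). Under (ii), the
  upper bound in~\eqref{eq:sandwich} shows that $\phi_F$ decays faster than any
  power, which gives (iii). Clearly, (iii) implies (i).
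\end{proof}

We turn to sequences. In the next theorem, both the orders and the weights may
vary with $n$ in any way.

\begin{theorem}
  \label{thm:super}
  Let $d\geq1$, and let $F_n\in\cW_{p_n}^d$ converge in law to a random vector
  $Y$. Let $m\geq0$ be an integer and assume one of the following conditions.
  \begin{enumerate}[(a)]
  \item $d=1$, $m$ is even, and $Y$ has a density of class $\cC^m$ in a
    neighbourhood of $0$.
  \item For each $\zeta\in\C^d\setminus\{0\}$, the variable $\zeta\cdot Y$ has a
    smooth density in a neighbourhood of $0$.
  \end{enumerate}
  Then $Y$, and $F_n$ for all large $n$, have densities of class $\cC^m$ on
  $\C^d$, and
  \begin{equation*}
    \norm{\rho_{F_n}-\rho_Y}_{\cC^m}\to0 .
  \end{equation*}
  In case (a), also
  $\limsup_n\operatorname{E}\big[\tau_{F_n}^{-1-m/2}\big]<\infty$.
\end{theorem}

\begin{proof}
  We use the following consequence of Theorem~\ref{thm:main}(i). Let $G$ belong
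  to a holomorphic chaos, let $a>0$, and let $0<t_0<t_1$. If
  \begin{equation}
    \label{eq:two-points}
    t_1^a\,\Phi(t_1G)<t_0^a\,\Phi(t_0G),
  \end{equation}
  then $t^a\Phi(tG)$ decreases on $[t_1,\infty)$, since its logarithm is concave
  in $\log t$. As $\Phi\leq1$, we obtain
  \begin{equation}
    \label{eq:propagate}
    0<\Phi(tG)\leq\min\{1,(t_1/t)^a\}\qquad\text{for all }t>0 .
  \end{equation}
  Note also that $\phi_{F_n}\to\phi_Y$ locally uniformly. Hence $\phi_Y$ is
  nonnegative and invariant under $\zeta\mapsto\me^{\mi\alpha}\zeta$.

  Assume (a). By Lemma~\ref{lem:converse}, the function $t^{m+2}\phi_Y(t)$ is
  integrable on $(0,\infty)$ against $\mathrm dt/t$. It is positive for small
  $t$, so it cannot be nondecreasing. Thus there are $0<t_0<t_1$ with
  $t_1^a\phi_Y(t_1)<t_0^a\phi_Y(t_0)$ for $a=m+2$, and then also for some
  $a>m+2$. With this larger $a$, inequality~\eqref{eq:two-points} holds for
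  $G=F_n$ and all large $n$. The bound~\eqref{eq:propagate} is then integrable
  against $(1+\abs{\zeta})^m$ on $\C$, and it also holds for $\phi_Y$. We
  conclude by dominated convergence and~\eqref{eq:inversion}. The assertion on
  negative moments follows from~\eqref{eq:negative}.

  Assume (b), and fix an even integer $a>m+2d$. For each unit vector $\zeta$,
  the same argument applied to $\zeta\cdot Y$ gives $0<t_0<t_1$ with
  $t_1^a\phi_Y(t_1\zeta)<t_0^a\phi_Y(t_0\zeta)$. By locally uniform convergence,
  \eqref{eq:two-points} holds for $G=\zeta'\cdot F_n$, for all $\zeta'$ in a
  neighbourhood of $\zeta$ and all large $n$. Finitely many such neighbourhoods
  cover the unit sphere. By~\eqref{eq:propagate}, there is a constant $C$ with
  $\phi_{F_n}(\zeta)\leq\min\{1,C\abs{\zeta}^{-a}\}$ on $\C^d$ for all large
  $n$, and we conclude as before.
\end{proof}

\begin{remark}\hfill
  \begin{enumerate}[(i)]
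  \item Condition (b) holds for every nondegenerate complex Gaussian vector. The
    real and imaginary parts of an element of $\mathcal H_{p,0}$ belong to the
    $p$-th real Wiener chaos. For vectors of this kind, Theorem~\ref{thm:super}
    therefore answers the question in~\cite[Remark~7]{HMP24} about
    superconvergence, with no restriction on the growth of the order.
  \item Holomorphy alone is not sufficient. The variables $Z_1+Z_1^2/n$ converge
    to a Gaussian, but their densities are unbounded near $-n/4$. The density of
    $Z_1^3-3Z_1$ is smooth near $0$ and unbounded near $\pm2$, so by
    Lemma~\ref{lem:converse} its characteristic function is not nonnegative.
  \end{enumerate}
\end{remark}

For a Gaussian limit, the two frequencies in~\eqref{eq:two-points} can be
located by means of the fourth moment. This leads to the following quantitative
statement.

\begin{theorem}
  \label{thm:fmt}
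  Let $p,d\geq1$ and $m\geq0$, and let $Z$ be a standard complex Gaussian vector
  in $\C^d$. Let $F\in\cW_p^d$ satisfy $\Ex{F_j\ov F_k}=\delta_{jk}$, and put
  \begin{equation*}
    \kappa=\Ex{\abs{F}^4}-d(d+1).
  \end{equation*}
  Then $\kappa\geq0$, with equality only if $F$ has the law of $Z$. If
  $0<\kappa\leq\me^{-10(m+d)}$, then $F$ has a density of class $\cC^m$ and
  \begin{equation}
    \label{eq:fmt}
    \norm{\rho_F-\rho_Z}_{\cC^m}\leq
    C_{m,d}\,\kappa\,\Big(\log\frac1\kappa\Big)^{d+1+m/2},
  \end{equation}
  where $C_{m,d}$ depends only on $m$ and $d$.
\end{theorem}

\begin{proof}
  \emph{Low frequencies.} Let $G$ be a form of degree $q$ with
  $\operatorname{E}[\abs{G}^2]=1$, and put
  $\kappa(G)=\operatorname{E}[\abs{G}^4]-2$ and $\psi(x)=\Phi(\sqrt x\,G)$. From
  $qG=\sum_jz_j\partial_jG$ and Gaussian integration by parts we get
  \begin{equation*}
    \Ex{Gf(G)}=\Ex{\tau_G\,(\partial_{\ov z}f)(G)},\qquad
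    \Ex{\ov Gf(G)}=\Ex{\tau_G\,(\partial_zf)(G)}
  \end{equation*}
  for smooth $f$ with derivatives of polynomial growth. The choice $f(z)=z\ov
  z^2$ gives
  \begin{equation*}
    \Cov(\tau_G,\abs{G}^2)=\tfrac12\kappa(G),
  \end{equation*}
  which is nonnegative by Theorem~\ref{thm:bc}. The choice $f(z)=\me^{\sqrt
    x(z-\ov z)}$ gives $\psi'(x)=-\Ex{\tau_Gf(G)}$. Taking real parts, we find
  \begin{equation*}
    \psi'(x)+\psi(x)=-\Cov(\tau_G,g),\qquad
    g=\cos\big(2\sqrt x\,\mathfrak{Im}(G)\big).
  \end{equation*}
  Both functions $x\abs{z}^2\pm\cos(2\sqrt x\,\mathfrak{Im}(z))$ are subharmonic
  on $\C$, so $x\abs{G}^2\pm g$ are plurisubharmonic. By Theorem~\ref{thm:bc},
  they have nonnegative covariance with $\tau_G$. Hence
  $\abs{\psi'(x)+\psi(x)}\leq x\kappa(G)/2$, and since $\psi(0)=1$,
  \begin{equation}
    \label{eq:low-scalar}
    \abs{\psi(x)-\me^{-x}}
    \leq\frac{\kappa(G)}2\int_0^x\me^{-(x-y)}\,y\dd y
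    \leq\frac{\kappa(G)}2\,x .
  \end{equation}
  By Lemma~\ref{lem:approx}, after normalizing the approximating forms, both
  $\kappa(G)\geq0$ and~\eqref{eq:low-scalar} extend to all $G\in\cW_p$ of
  variance one. In the same way, Theorem~\ref{thm:bc} gives
  $\operatorname{E}[\abs{F_jF_k}^2]\geq1$. All terms in
  \begin{equation*}
    \kappa=\sum_j\kappa(F_j)+\sum_{j\neq k}\big(\Ex{\abs{F_jF_k}^2}-1\big)
  \end{equation*}
  are therefore nonnegative. As $\kappa$ is invariant under unitary
  transformations of $F$, we have $\kappa(\zeta\cdot F)\leq\kappa$ for all unit
  vectors $\zeta$. Thus
  \begin{equation}
    \label{eq:low}
    \abs{\phi_F(\zeta)-\me^{-\abs{\zeta}^2}}\leq\tfrac12\kappa\abs{\zeta}^2,
    \qquad\zeta\in\C^d .
  \end{equation}
  This settles the case $\kappa=0$.

  \emph{High frequencies.} Let $\ell=\log(1/\kappa)\geq10(m+d)$. Fix a unit
  vector $\zeta$ and put $\psi(x)=\phi_F(\sqrt x\,\zeta)$. By~\eqref{eq:low},
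  \begin{equation*}
    \psi(\ell)\leq\kappa\Big(1+\frac\ell2\Big),\qquad
    \psi\Big(\frac\ell2\Big)\geq\sqrt\kappa-\frac{\kappa\ell}4
    \geq\frac{\sqrt\kappa}2 .
  \end{equation*}
  Since $\ell\geq10$, this yields
  \begin{equation*}
    \frac{\psi(\ell)}{\psi(\ell/2)}\leq(2+\ell)\,\me^{-\ell/2}
    \leq\me^{-\ell/4}\leq2^{-\ell/3}.
  \end{equation*}
  By Theorem~\ref{thm:main}(i), $\log\psi$ is concave in $\log x$. Therefore
  $0<\psi(x)\leq\kappa\ell\,(\ell/x)^{\ell/3}$ for $x\geq\ell$. In this range
  $\me^{-x}\leq\kappa(\ell/x)^\ell$ obeys the same bound. Together
  with~\eqref{eq:low}, we obtain
  \begin{equation*}
    \abs{\phi_F(\zeta)-\me^{-\abs{\zeta}^2}}\leq
    \kappa\ell\,\min\big\{1,(\sqrt\ell/\abs{\zeta})^{2\ell/3}\big\},
    \qquad\zeta\in\C^d .
  \end{equation*}
  As $2\ell/3\geq m+2d+1$, the integral of the right-hand side against
  $(1+\abs{\zeta})^m$ is at most $C_{m,d}\,\kappa\,\ell^{d+1+m/2}$. Now
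  apply~\eqref{eq:inversion}.
\end{proof}

\begin{remark}
  The power of $\kappa$ in~\eqref{eq:fmt} is optimal. For $n\geq2$ and
  $F=n^{-1/2}\sum_{j=1}^nZ_{2j-1}Z_{2j}$, we have
  $\phi_F(\zeta)=(1+\abs{\zeta}^2/n)^{-n}$, $\kappa=2/n$ and
  $\rho_F(0)-\rho_Z(0)=1/(\pi(n-1))$. For a fixed order and unit weights, the
  results of~\cite{CCL26a} give an asymptotic rate without the logarithm. We do
  not know whether it can be removed uniformly in the order.
\end{remark}

We finally apply Theorem~\ref{thm:super} to the coefficients $c_n$
in~\eqref{eq:hmc}. Let $0<\theta<1$ and $M_\theta=\mathcal
E^{-\theta}/\Gamma(1-\theta)$, where $\mathcal E$ is a standard exponential
variable. By Remy's theorem~\cite{Rem20}, this is the law of the total mass of
the Gaussian multiplicative chaos on the circle. Najnudel, Paquette, Simm and
Vu~\cite[Theorem~1.1]{NPSV25} proved that
\begin{equation}
  \label{eq:npsv}
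  F_n=\frac{c_n}{\sqrt{\operatorname{E}[\abs{c_n}^2]}}
  \xrightarrow{\ d\ }\sqrt{M_\theta}\,Z,
\end{equation}
where $Z$ is standard complex Gaussian and independent of $M_\theta$.

\begin{corollary}
  Let $0<\theta<1$ and $m\geq0$. The densities of the variables $F_n$
  in~\eqref{eq:npsv} converge in $\cC^m$ to
  \begin{equation*}
    \rho(z)=\Ex{\frac1{\pi M_\theta}\,\me^{-\abs{z}^2/M_\theta}}.
  \end{equation*}
  In particular, for every positive sequence $\varepsilon_n\to0$,
  \begin{equation*}
    \frac1{\varepsilon_n}\operatorname{P}\Big(\abs{c_n}^2\leq
    \varepsilon_n\operatorname{E}[\abs{c_n}^2]\Big)
    \longrightarrow\frac{\pi\theta}{\sin(\pi\theta)} .
  \end{equation*}
\end{corollary}

\begin{proof}
  All negative moments of $M_\theta$ are finite, so the density $\rho$ of the
  limit in~\eqref{eq:npsv} is smooth. By Example~\ref{ex:chaos},
  Theorem~\ref{thm:super} applies. By uniform convergence of the densities, the
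  last limit equals $\pi\rho(0)=\Ex{1/M_\theta}=\Gamma(1-\theta)\Gamma(1+\theta)$.
\end{proof}

Theorem~\ref{thm:main} suggests a stronger statement, which we have not been
able to decide: is every $F\in\cW_p$ distributed as $\sqrt{M}Z$, with $Z$
standard complex Gaussian and $M\geq0$ independent of $Z$? Equivalently, is
$x\mapsto\Phi(\sqrt x\,F)$ completely monotone? This is true for quadratic
forms, by diagonalization, and for forms which are linear in a block of their
variables.

\begin{thebibliography}{NPSV25}

\bibitem[ACP14]{ACP14}
E.~Azmoodeh, S.~Campese and G.~Poly,
\emph{Fourth Moment Theorems for Markov diffusion generators},
J. Funct. Anal. \textbf{266} (2014), 2341--2359.

\bibitem[Bar85]{Bar85}
D.~Barlet,
\emph{Forme hermitienne canonique sur la cohomologie de la fibre de Milnor d'une
  hypersurface \`a singularit\'e isol\'ee},
Invent. Math. \textbf{81} (1985), 115--153.

\bibitem[BC22]{BC22}
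F.~Barthe and D.~Cordero-Erausquin,
\emph{A Gaussian correlation inequality for plurisubharmonic functions},
arXiv:2207.03847.

\bibitem[Ber98]{Ber98}
B.~Berndtsson,
\emph{Prekopa's theorem and Kiselman's minimum principle for plurisubharmonic
  functions},
Math. Ann. \textbf{312} (1998), 785--792.

\bibitem[Cam15]{Cam15}
S.~Campese,
\emph{Fourth Moment Theorems for complex Gaussian approximation},
arXiv:1511.00547.

\bibitem[CCL26a]{CCL26a}
H.~Chen, Y.~Chen and Y.~Liu,
\emph{Optimal Sobolev rate for Gaussian density approximation of Wiener chaos
  vectors},
arXiv:2609.07066.

\bibitem[CCL26b]{CCL26b}
H.~Chen, Y.~Chen and Y.~Liu,
\emph{Optimal Gaussian approximation for complex Wiener--It\^o integrals},
arXiv:2610.04532.

\bibitem[CL14]{CL14}
Y.~Chen and Y.~Liu,
\emph{On the fourth moment theorem for the complex multiple Wiener--It\^o
  integrals},
arXiv:1408.1817.

\bibitem[CM19]{CM19}
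R.~Cluckers and M.~Musta\c{t}\u{a},
\emph{An invariant detecting rational singularities via the log canonical
  threshold},
preprint, 2019.

\bibitem[CV91]{CV91}
S.~Cecotti and C.~Vafa,
\emph{Topological--anti-topological fusion},
Nuclear Phys. B \textbf{367} (1991), 359--461.

\bibitem[Del74]{Del74}
P.~Deligne,
\emph{La conjecture de Weil. I},
Publ. Math. IH\'ES \textbf{43} (1974), 273--307.

\bibitem[Eti24]{Eti24}
P.~Etingof,
\emph{On some special cases of Gaiotto's positivity conjecture},
arXiv:2402.17174.

\bibitem[FH25]{FH25}
G.~Felder and J.~Hoppe,
\emph{Orthogonal polynomials with complex densities and quantum minimal
  surfaces},
arXiv:2504.06197.

\bibitem[Gri69]{Gri69}
P.~A. Griffiths,
\emph{On the periods of certain rational integrals. I, II},
Ann. of Math. (2) \textbf{90} (1969), 460--541.

\bibitem[HLN14]{HLN14}
Y.~Hu, F.~Lu and D.~Nualart,
\emph{Convergence of densities of some functionals of Gaussian processes},
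J. Funct. Anal. \textbf{266} (2014), 814--875.

\bibitem[HMP24]{HMP24}
R.~Herry, D.~Malicet and G.~Poly,
\emph{Superconvergence phenomenon in Wiener chaoses},
Ann. Probab. \textbf{52} (2024); numbering as in arXiv:2303.02628.

\bibitem[Led12]{Led12}
M.~Ledoux,
\emph{Chaos of a Markov operator and the fourth moment condition},
Ann. Probab. \textbf{40} (2012), 2439--2459.

\bibitem[NP05]{NP05}
D.~Nualart and G.~Peccati,
\emph{Central limit theorems for sequences of multiple stochastic integrals},
Ann. Probab. \textbf{33} (2005), 177--193.

\bibitem[NP09]{NP09}
I.~Nourdin and G.~Peccati,
\emph{Stein's method on Wiener chaos},
Probab. Theory Related Fields \textbf{145} (2009), 75--118.

\bibitem[NPS23]{NPS23}
J.~Najnudel, E.~Paquette and N.~Simm,
\emph{Secular coefficients and the holomorphic multiplicative chaos},
Ann. Probab. \textbf{51} (2023); arXiv:2011.01823.

\bibitem[NPSV25]{NPSV25}
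J.~Najnudel, E.~Paquette, N.~Simm and T.~Vu,
\emph{The Fourier coefficients of the holomorphic multiplicative chaos in the
  limit of large frequency},
arXiv:2502.14863.

\bibitem[Rem20]{Rem20}
G.~Remy,
\emph{The Fyodorov--Bouchaud formula and Liouville conformal field theory},
Duke Math. J. \textbf{169} (2020), 177--211.

\bibitem[Voi02]{Voi02}
C.~Voisin,
\emph{Hodge theory and complex algebraic geometry I},
Cambridge University Press, 2002.

\bibitem[Voi03]{Voi03}
C.~Voisin,
\emph{Hodge theory and complex algebraic geometry II},
Cambridge University Press, 2003.

\end{thebibliography}

\end{document}
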